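# Derivative-free global optimization with convex constraints: sharp exponents in the termination error

Claude

*Autonomous unpublished manuscript*

**Abstract** The Delaunay-based algorithm of Beyhaghi and Bewley for convex constraints stops when a new point falls within a distance $\delta$ of an old one. Given a lower bound on the minimum, its error at that moment was known to be $O(\delta^{1/4})$. We prove the bound $O(\delta)$ for the same algorithm, with its search function minimized exactly, under the same Lipschitz and one-sided curvature assumptions. In dimension $n\ge2$, no deterministic method that keeps its points apart in this way admits a larger exponent under those assumptions. We then replace the Delaunay uncertainty function by a linear program with signed weights, and introduce a new projection step. On any convex body, and for any objective with two-sided Hölder smoothness $\alpha$ up to a chosen order, the resulting algorithm stops with error $O(\delta^\alpha)$, which is again optimal. The constant does not depend on the feasible domain and, for a fixed order, is polynomial in $n$. At second order, the error is $O(n^3\sup\|\nabla^2f\|\,\delta^2)$.

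**Keywords** Derivative-free · Global surrogate · Convex constraints · Termination error · Polynomial reproduction

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\ \text{ over }\ L=\{x\in\mathbb R^n \mid c_i(x)\le0,\ 1\le i\le m\}, \tag{1}$$

where the $c_i$ are convex and cheap to evaluate, $L$ is compact with nonempty interior, and $f$ is continuous, expensive, and evaluated only in $L$. We write $x^*$ for a global minimizer and $f^*=f(x^*)$. Throughout, the user supplies a target $y_0\le f^*$.

Beyhaghi and Bewley [5] solve (1) by minimizing a search function built from an interpolant and a Delaunay triangulation. Their algorithm stops once the new point lies within $\delta$ of an earlier one. Their main result [5, Theorem 1] bounds the error of the best datapoint at that moment by

$$A_1\delta+A_2\delta^{1/2}+A_3\delta^{1/4}. \tag{2}$$

The constants depend on the interpolants, the constraint functions and the shape of $L$. The experiments in [5] show slower progress on elongated domains and near corners.

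Three lines of earlier work bear on (2). The first is the Delaunay-based family itself, which uses a target-value search of the kind surveyed in [13]. Termination bounds go back to [7], including a linear one for the variant that is given a curvature constant. There the domain is a polytope whose vertices are all evaluated at the outset. On boxes, the grid-based variants [4, 6] admit estimates quadratic in the grid spacing, because rounding to the grid preserves the active constraints. Nonconvex constraints are treated in [2]. We know of no improvement of (2) for general convex constraints.

The second line is scattered data approximation. For objectives of smoothness $\alpha$, data with fill distance $h$ give errors of order $h^\alpha$, and hence the optimal rates in the number of evaluations [11, 15, 20]. The constants and the admissible range of $h$ depend on an interior cone condition. Fill distance alone cannot remove this dependence: points on the long axis of a thin rectangle say nothing about the slope across it.

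The third line is local model-based optimization. Hough and Roberts [12, 18] construct well-poised feasible interpolation sets in arbitrary convex sets. They exchange points within a trust region and prove convergence to stationary points. Our setting instead requires every new point to stay away from all points ever evaluated.

We prove the following.

- For the algorithm of [5] and under its assumptions, (2) can be replaced by $C\delta$ (Theorem 1). If the search is only carried out in the relaxed sense of [5, Remark 4], we obtain $O(\delta)$ when $y_0<f^*$, and $O(\delta^{2/3})$ when $y_0=f^*$.
- Under those assumptions and for $n\ge2$, the exponent $1$ cannot be raised by any deterministic method with this stopping rule (Theorem 4).
- A new algorithm, using polynomials of degree $d$, attains $C(n,d)[f]_\alpha\delta^\alpha$ on every convex body, simultaneously for all $0<\alpha\le d+1$ (Theorem 2 and Corollary 1). Here $[f]_\alpha$ is a Hölder seminorm. The algorithm supplies its own interpolant, so nothing is assumed about interpolants or constraint functions. The exponent is optimal on every body (Theorem 5).
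- If the target is exact, $[f]_{d+1}$ is finite and $f$ grows quadratically away from $x^*$, the new algorithm converges linearly, even at a corner (Theorem 3).

Section 2 describes the initial data, and Sect. 3 states both algorithms. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 lists what remains open.

## 2 Initialization

We write $\mathbb B(x,r)$ for a closed Euclidean ball and $S^k\subset L$ for the set of datapoints at iteration $k$.

**The Delaunay-based algorithm.** Put $g=\max_i c_i$. The procedure of [5, Sect. 2] produces an initial set $S^0$ of at most $2n+3$ points, a point $O\in S^0$ with $g(O)<0$, and an *exterior simplex* $\Delta_E$ containing $L$ in its interior. Each vertex $E$ of $\Delta_E$ satisfies

$$\|E-O\|\ge2R,\qquad R=\max_{x\in L}\|x-O\|. \tag{3}$$

This is condition (10) of [5].

**The new algorithm.** Here $L$ may be any compact convex set with nonempty interior. Fix an integer $d\ge1$, let $\Pi_d$ be the space of polynomials of degree at most $d$, and put

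$$D=\dim\Pi_d=\binom{n+d}{n},\qquad \Lambda=48D,\qquad \beta=\frac1{64d^2}.$$

Take for $S^0$ a set of $D$ points of $L$, unisolvent for $\Pi_d$, whose Lagrange polynomials are bounded by $2$ in modulus on $L$.

The usual exchange procedure finds such a set without evaluating $f$ (compare [12]). If a Lagrange polynomial exceeds $2$ in modulus at some $x\in L$, move its node to $x$. This more than doubles the modulus of the Vandermonde determinant, so it can happen only finitely often. For $d=1$, the set $S^0$ is a simplex with $n+1$ vertices.

## 3 Description of the optimization algorithms

In both algorithms, $p^k$ interpolates $f$ on $S^k$, the search produces a point $x_k$, and a projection turns it into a point $x_k'$. We put

$$\delta_k=\operatorname{dist}(x_k',S^k).$$

### 3.1 The Delaunay-based algorithm

**Definition 1** Take a Delaunay triangulation of $S^k$ together with the vertices of $\Delta_E$. A simplex is *interior* if it has no vertex of $\Delta_E$, and is a *boundary* simplex otherwise. If a boundary simplex has exactly one vertex of $\Delta_E$, the opposite facet is called a *face*.

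For a convex combination $x=\sum w_iV_i$ of the vertices of an interior simplex with circumcenter $z$ and circumradius $r$, put

$$e^k(x)=r^2-\|x-z\|^2=\sum w_i\|V_i-x\|^2.$$

For $x=\sum w_iV_i$ on a face $F$, put $\gamma_F(x)=-\max_j\sum_i w_ic_j(V_i)$. By convexity,

$$0\le\gamma_F(x)\le-g(x). \tag{4}$$

**Definition 2** A *search pair* is a pair $(x,u)$ with $u>0$, where either $x$ lies in an interior simplex and $u=e^k(x)$, or $x$ lies on a face $F$ and $u=\gamma_F(x)$. Its *score* is $(p^k(x)-y_0)/u$.

**Algorithm 1** ([5, Algorithm 3]) For $k=0,1,\dots$:

1. Choose $x_k\in L$ such that either $p^k(x_k)\le y_0$, or $(x_k,u_k)$ is a search pair of least score.
2. If $x_k$ lies in the open circumball of no boundary simplex, put $x_k'=x_k$. Otherwise choose such a simplex, with circumcenter $z$, and let $x_k'$ be the last point of $L$ on the ray from $x_k$ through $z$ (with $x'_k=x_k$ if $z=x_k$).
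3. Evaluate $f(x_k')$ and put $S^{k+1}=S^k\cup\{x_k'\}$. If $\delta_k\le\delta$, stop and return the best datapoint.

The choices left free here are specified in [5], but do not affect our bounds.

*Remark 1* The *relaxed search* of [5, (17)] asks less of the pair $(x_k,u_k)$. Its score need only be at most the score at a maximizer of $e^k$ in each interior simplex, and at a maximizer of $\gamma_F$ on each face where $\gamma_F\not\equiv0$.

### 3.2 An algorithm with signed weights

From here on, in statements about Algorithm 2, $e^k$ denotes the following function.

**Definition 3** Weights $(w_V)_{V\in S^k}$ are *admissible* at $x\in L$ if

$$\sum_V w_Vq(V)=q(x)\quad\forall q\in\Pi_d,\qquad \sum_V|w_V|\le\Lambda.$$

The *uncertainty function* and the *local radius* are

$$e^k(x)=\min_{w\text{ admissible}}\sum_V|w_V|\,\|V-x\|^{d+1},\qquad \rho^k(x)=\left(\frac{e^k(x)}{\Lambda}\right)^{1/(d+1)}. \tag{5}$$

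The *default interpolant* $p_\circ^k(x)$ is the least value of $\sum_V w_Vf(V)$ over the weights that are optimal in (5).

*Remark 2* With $d=1$ and with $1$ in place of $\Lambda$, admissible weights are nonnegative, and (5) is the linear program that characterizes Delaunay simplices [16]. Raising $\Lambda$ extends the uncertainty function beyond the convex hull of the data. Without the bound $\Lambda$, programs of this type and their duals were studied by Davydov and Schaback [9].

**Definition 4** A *certificate* at $x$ is a polynomial $q\in\Pi_d$ with $q(x)>0$ and

$$|q(V)|\le q(x)/\Lambda\qquad\text{for all }V\in S^k\cap\mathbb B(x,\rho^k(x)).$$

**Algorithm 2** Evaluate $f$ on $S^0$. For $k=0,1,\dots$:

1. If a datapoint has value at most $y_0$, return it and stop. Otherwise form a lower semicontinuous interpolant $p^k$, and let $\bar x_k$ minimize it over $L$.
2. If $p^k(\bar x_k)\le y_0$, put $x_k=\bar x_k$. Otherwise let $x_k$ minimize $(p^k-y_0)/e^k$ over $L\setminus S^k$.
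3. Let $\xi_k$ maximize $\rho^k(\xi)-\|\xi-x_k\|$ over $\xi\in L$. Put $h_k=\rho^k(\xi_k)$ and $L_k=L\cap\mathbb B(\xi_k,h_k/4)$.
4. Take a certificate $q_k$ at $\xi_k$, scaled so that $\max_{L_k}|q_k|=1$. Among the points of $L_k$ where $|q_k|\ge\frac12$, let $x_k'$ be one farthest from $S^k$.
5. If $\delta_k\le\delta$, evaluate $f(\bar x_k)$, return $\bar x_k$ and stop. Otherwise evaluate $f(x_k')$ and put $S^{k+1}=S^k\cup\{x_k'\}$.

Steps 3 and 4 replace the boundary projection. Step 3 moves to a nearby point where the local radius is nearly locally maximal, as in Ekeland's principle [10]. Step 4 is a local form of the Leja rule [8], with enough slack to keep the new point away from the old ones.

The added points are pairwise more than $\delta$ apart. Hence the algorithm stops after at most $D+1+P(L,\delta)$ evaluations, where $P(L,\delta)$ is the largest number of points of $L$ with this separation. All subproblems are assumed to be solved exactly; none of them calls $f$.

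## 4 Convergence analysis

Algorithm 1 is analyzed under Assumptions 1–6 of [5], which we collect into one.

**Assumption 1** On $L$, the functions $f$, $p^k$ and $c_i$ are twice differentiable, and are Lipschitz with constants $L_f$, $L_p$ and $L_c$. Moreover,

$$\nabla^2f\preceq2K_fI,\qquad\nabla^2(f-p^k)\preceq2K_{pf}I,\qquad\nabla^2c_i\preceq2K_gI.$$

All these constants are positive and independent of $k$.

Algorithm 2 is analyzed under the next condition. Lemma 3 will show that, for the default interpolant, it follows from the smoothness of $f$ alone.

**Assumption 2** There are $K>0$ and $0<\alpha\le d+1$ such that $|f-p^k|\le K\Lambda(\rho^k)^\alpha$ on $L$ for all $k$.

**Definition 5** For $\alpha>0$, the seminorm $[\phi]_\alpha$ is the infimum of the numbers $C$ with the following property. For each $x\in L$ there is a polynomial $T$ of degree less than $\alpha$ such that $|\phi(y)-T(y)|\le C\|y-x\|^\alpha$ for all $y\in L$.

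Thus $[\phi]_1$ is the Lipschitz constant of $\phi$, and $[\phi]_2\le\frac12\sup_L\|\nabla^2\phi\|$.

### 4.1 The Delaunay-based algorithm

Suppose Assumption 1 holds. We use one result of [5], its Lemma 2: *at every iteration, each vertex of a boundary simplex is a vertex of $\Delta_E$ or lies on $\partial L$.* Define

$$\varepsilon_k=\min_{S^k}f-f^*,\qquad \Gamma=f^*-y_0,\qquad L_O=\frac{R}{-g(O)},\qquad \bar r=\frac{(\operatorname{diam}\Delta_E)^2}{2\operatorname{dist}(L,\partial\Delta_E)},$$

$$A=\max\{K_f,K_{pf}\}+L_fL_O(1+K_g),\qquad B=\max\{4\bar r,L_c\}.$$

In [5], the denominator of the score on a face is bounded by a multiple of $\sqrt{\delta_k}$. The next lemma gives a multiple of $\delta_k$, by using the fact that a point on a face is always projected.

**Lemma 1** *We have $\|x_k-x_k'\|\le\delta_k$, and hence $\operatorname{dist}(x_k,S^k)\le2\delta_k$. If $(x_k,u_k)$ is a search pair, then $u_k\le B\delta_k$.*

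*Proof* Suppose that $x_k$ is projected, using a boundary simplex with circumcenter $z$ and exterior vertex $E$. The open circumball contains no datapoint, so $\|O-z\|\ge\|E-z\|$. By (3), $\|O-z\|\ge R$. Since $\|x_k-O\|\le R$, the points of the ray beyond $z$ lie outside $\mathbb B(O,R)\supset L$. Thus $x_k'$ lies on the segment $[x_k,z]$ and on $\partial L$. Every $V\in S^k$ satisfies $\|V-z\|\ge\|x_k-z\|$, so

$$\|x_k-x_k'\|=\|x_k-z\|-\|x_k'-z\|\le\|V-z\|-\|x_k'-z\|\le\|V-x_k'\|.$$

This proves the first claim, which is trivial if there is no projection.

Suppose that $u_k=\gamma_F(x_k)>0$. The vertices of $F$ lie on $\partial L$, so $\gamma_F$ vanishes at them. Hence $x_k$ is not a vertex, and it lies in the open circumball of the boundary simplex of $F$. It is therefore projected, and $g(x_k')=0$. By (4),

$$u_k\le g(x_k')-g(x_k)\le L_c\delta_k.$$

Suppose instead that $u_k=e^k(x_k)$, in an interior simplex with circumcenter $z$, circumradius $r$ and a vertex $V$. For each vertex $E$ of $\Delta_E$, the inequality $\|E-z\|\ge r$ gives

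$$2(z-V)^T(E-V)\le\|E-V\|^2\le(\operatorname{diam}\Delta_E)^2.$$

By linearity, the outer inequality holds with $E$ replaced by any point of $\Delta_E$. Taking the point at distance $\operatorname{dist}(L,\partial\Delta_E)$ from $V$ in the direction $z-V$ gives $r\le\bar r$. The open circumball contains no datapoint, so

$$u_k\le2r\,(r-\|x_k-z\|)\le2\bar r\operatorname{dist}(x_k,S^k)\le4\bar r\delta_k.\qquad\square$$

The following is a form of [5, Lemma 3]; we include its proof.

**Lemma 2** *There are an interior simplex $T$, a point $v\in T$ and a number $u\ge0$ such that*

$$\varepsilon_k\le Au,\qquad p^k(v)\le f^*+Au.$$

*Here either $u=e^k(v)$, or $v$ lies on a face $F\subset T$ and $u=\gamma_F(v)$.*

*Proof* If $\nabla^2\phi\preceq2CI$ on $L$ and $v=\sum w_iV_i$ lies in an interior simplex, then Taylor's formula gives

$$\sum w_i\phi(V_i)\le\phi(v)+Ce^k(v). \tag{6}$$

Applying this to $f$ and to $f-p^k$, we obtain

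$$f^*+\varepsilon_k\le f(v)+K_fe^k(v),\qquad p^k(v)\le f(v)+K_{pf}e^k(v). \tag{7}$$

Let $U$ be the union of the interior simplices. If $x^*\in U$, take $v=x^*$ and $u=e^k(v)$.

Otherwise, note that $O\in U$, because $O$ is a vertex of no boundary simplex. Let $v$ be the point of $[O,x^*]\cap U$ nearest to $x^*$. Then $v$ belongs to both an interior and a boundary simplex. The simplices containing $v$ are connected through common facets containing $v$. Hence $v$ lies on a face $F$ of an interior simplex $T$.

Convexity of $g$ and $g(x^*)\le0$ give $g(v)\le g(O)\|v-x^*\|/\|O-x^*\|$. Applying (6) to each $c_j$ gives $-g(v)\le\gamma_F(v)+K_ge^k(v)$. With $u=\max\{e^k(v),\gamma_F(v)\}$, it follows that $\|v-x^*\|\le L_O(1+K_g)u$. Substitute $f(v)\le f^*+L_f\|v-x^*\|$ in (7). $\square$

**Theorem 1** *Suppose Assumption 1 holds and $y_0\le f^*$. Put $C_1=2L_p+AB$ and $C_2=4L_pB\sqrt A$. At every iteration of Algorithm 1,*

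$$\varepsilon_k\le C_1\delta_k. \tag{8}$$

*With the relaxed search,*

$$\varepsilon_k\le\max\Big\{2C_1\delta_k,\ \min\big\{(C_2\delta_k)^{2/3},\,(C_2\delta_k/\Gamma)^2\big\}\Big\}, \tag{9}$$

*where the last entry is omitted if $\Gamma=0$. In particular, at termination these bounds hold with $\delta$ in place of $\delta_k$.*

*Proof* Write $\varepsilon=\varepsilon_k$ and assume $\varepsilon>0$. By Lemma 1,

$$p^k(x_k)-y_0\ge\Gamma+\varepsilon-2L_p\delta_k. \tag{10}$$

If $p^k(x_k)\le y_0$, then $\varepsilon\le2L_p\delta_k$ and we are done. Otherwise $(x_k,u_k)$ has a positive score $\sigma$. By (10) and Lemma 1,

$$\Gamma+\varepsilon\le2L_p\delta_k+B\delta_k\sigma. \tag{11}$$

Take $T$, $v$ and $u$ from Lemma 2. Since $u\ge\varepsilon/A>0$, the pair $(v,u)$ is a search pair. With the exact search,

$$\sigma\le\frac{\Gamma+Au}{u}\le\frac{A(\Gamma+\varepsilon)}{\varepsilon}.$$

Insert this in (11) and multiply by $\varepsilon/(\Gamma+\varepsilon)\le1$. This gives (8).

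For the relaxed search, let $\hat u$ be the larger of $\max_Te^k$ and $\max_F\gamma_F$, omitting the latter if $u=e^k(v)$. Let $\hat x\in T$ be the corresponding maximizer used by the search. Then $\hat u\ge u\ge\varepsilon/A$.

At the midpoint of an edge of length $\ell$ we have $e^k=\ell^2/4$. Thus $\operatorname{diam}T\le2\sqrt{\hat u}$, and $p^k(\hat x)\le f^*+A\hat u+2L_p\sqrt{\hat u}$. Consequently

$$\sigma\le\frac{A(\Gamma+\varepsilon)}{\varepsilon}+2L_p\sqrt{A/\varepsilon}.$$

Now (11) gives

$$\varepsilon\le C_1\delta_k+\frac{C_2\delta_k\sqrt\varepsilon}{2(\Gamma+\varepsilon)}.$$

So either $\varepsilon\le2C_1\delta_k$ or $\sqrt\varepsilon\,(\Gamma+\varepsilon)\le C_2\delta_k$. This implies (9). $\square$

### 4.2 The algorithm with signed weights

**Lemma 3** *The following hold for every $k$.*

(a) *The function $e^k$ is continuous on $L$ and vanishes exactly on $S^k$. Moreover, $\rho^{k+1}\le\rho^k\le\operatorname{diam}L$.*

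(b) *A certificate exists at every $x\in L\setminus S^k$.*

(c) *If $0<\alpha\le d+1$ and $w$ is optimal in (5), then*
$$\Big|\phi(x)-\sum_V w_V\phi(V)\Big|\le[\phi]_\alpha\Lambda\rho^k(x)^\alpha.$$

(d) *The function $p_\circ^k$ is lower semicontinuous and interpolates $f$ on $S^k$.*

*Proof* (a) Let $\ell(x)$ be the vector of values at $x$ of the Lagrange polynomials of $S^0$, extended by zero to $S^k$. It is admissible, with $\|\ell(x)\|_1\le2D<\Lambda$. Hence $\rho^k\le\operatorname{diam}L$. Adding datapoints can only decrease (5). Since $\sum w_V=1$, we have $e^k(x)\ge\operatorname{dist}(x,S^k)^{d+1}$, and a unit weight shows that $e^k=0$ on $S^k$.

Admissible weights are bounded, and limits of admissible weights are admissible, so $e^k$ is lower semicontinuous. Conversely, let $w$ be optimal at $x$ and let $0<t<1$. The weights

$$(1-t)w+t\ell(x)+\ell(y)-\ell(x)$$

are admissible at all $y\in L$ close enough to $x$. Letting $y\to x$ and then $t\to0$ proves upper semicontinuity.

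(b) By linear programming duality,

$$e^k(x)=\max\big\{q(x)-\Lambda t\ \big|\ q\in\Pi_d,\ t\ge0,\ |q(V)|\le t+\|V-x\|^{d+1}\ \ \forall V\in S^k\big\}.$$

An optimal pair satisfies $q(x)=\Lambda(t+\rho^k(x)^{d+1})>0$. If $\|V-x\|\le\rho^k(x)$, its constraint at $V$ gives $|q(V)|\le q(x)/\Lambda$.

(c) The polynomial $T$ of Definition 5 belongs to $\Pi_d$ and satisfies $T(x)=\phi(x)$. The left side is therefore at most $[\phi]_\alpha\sum|w_V|\|V-x\|^\alpha$. By Hölder's inequality, the sum is at most

$$\Lambda^{1-\alpha/(d+1)}e^k(x)^{\alpha/(d+1)}=\Lambda\rho^k(x)^\alpha.$$

(d) By (a), a limit of optimal weights at points tending to $x$ is optimal at $x$. This gives lower semicontinuity. At a datapoint, the only optimal weight is the unit weight at that point. $\square$

Lemma 3 shows that Algorithm 2 is well defined. If step 1 does not stop, all data values exceed $y_0$, so $x_k\notin S^k$ in both cases of step 2. In the second case, the quotient is lower semicontinuous on $L$ when given the value $+\infty$ on $S^k$, so it attains its minimum. The maximality in step 3, with the triangle inequality, gives

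$$h_k\ge\rho^k(x_k)+\|\xi_k-x_k\|>0,\qquad \rho^k(\xi)\le h_k+\|\xi-\xi_k\|\quad\forall\xi\in L. \tag{12}$$

Thus $\xi_k\notin S^k$, and the certificate in step 4 exists.

**Lemma 4** *Under Assumption 2, $f(\bar x_k)-f^*\le2K\Lambda\rho^k(x_k)^\alpha$.*

*Proof* Put $\eta=K\Lambda\rho^k(x_k)^\alpha$ and $P=p^k-y_0$. If $P(\bar x_k)\le0$, then $x_k=\bar x_k$ and $f(\bar x_k)\le y_0+\eta\le f^*+\eta$.

Otherwise $P>0$ on $L$, and step 2 gives

$$P(x)\ge P(x_k)\left(\frac{\rho^k(x)}{\rho^k(x_k)}\right)^{d+1}\qquad\forall x\in L. \tag{13}$$

Since $P(\bar x_k)\le P(x_k)$, this forces $\rho^k(\bar x_k)\le\rho^k(x_k)$. Hence $f(\bar x_k)\le p^k(\bar x_k)+\eta$, and it remains to prove that $p^k(\bar x_k)\le f^*+\eta$.

This is clear if $P(\bar x_k)\le\eta$, so assume $P(\bar x_k)>\eta$. Put $t=\rho^k(x^*)/\rho^k(x_k)$. If $t\le1$, then $p^k(\bar x_k)\le p^k(x^*)\le f^*+\eta$. If $t>1$, then (13) and $\alpha\le d+1$ give

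$$f^*-y_0\ge P(x^*)-t^\alpha\eta\ge t^{d+1}\big(P(\bar x_k)-\eta\big)\ge P(\bar x_k)-\eta.\qquad\square$$

It remains to bound $h_k$ by $\delta_k$. We use two classical facts [17]. If a univariate polynomial $q$ of degree at most $d$ satisfies $|q|\le1$ on $[-1,1]$, then

- $|q'|\le d^2$ on $[-1,1]$ (Markov's inequality);
- $|q(t)|\le\cosh(d\operatorname{arccosh}t)$ for $t\ge1$ (Chebyshev's inequality).

We apply them only along segments of $L$, which is why the shape of $L$ does not enter. The determinant argument in the next proof is the elliptical potential argument from the theory of linear bandits [1, 19].

**Lemma 5** *Let $h>0$, and let $\mathcal B$ be a closed ball of radius $\beta h$. Fewer than $2D$ indices $j$ satisfy both $x_j'\in\mathcal B$ and $h_j\ge h/2$.*

*Proof* Suppose there are $N=2D$ such indices, and relabel them $1,\dots,N$ in chronological order. The matrix $Q=(q_i(x_j'))_{i,j\le N}$ has rank at most $D$. For all $i$ and $j$,

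$$\|x_j'-\xi_i\|\le2\beta h+h_i/4\le(\tfrac14+4\beta)h_i\le h_i. \tag{14}$$

We claim that

$$|Q_{ii}|\ge\tfrac12,\qquad|Q_{ij}|\le1/\Lambda\ \ (j<i),\qquad|Q_{ij}|\le2\ \ \text{for all }i,j.$$

The first bound is imposed in step 4. The second follows from (14) and Definition 4, because $x_j'$ was a datapoint when $q_i$ was chosen, and $q_i(\xi_i)\le1$.

The third is immediate if $x_j'\in L_i$. Otherwise, the initial part of $[\xi_i,x_j']$ of length $h_i/4$ lies in $L_i$. Map this part onto $[-1,1]$. By (14), the image of $x_j'$ is at most

$$1+32\beta=1+\frac1{2d^2}\le\cosh\frac1d.$$

Chebyshev's inequality gives $|Q_{ij}|\le\cosh1<2$.

Let $a_j$ be the $j$th column of $Q$. Put $\lambda=N/\Lambda^2$ and $G_i=\lambda I+\sum_{j<i}a_ja_j^T$. The second bound gives $(G_i)_{ii}\le2\lambda$. By the Cauchy–Schwarz inequality,

$$a_i^TG_i^{-1}a_i\ge\frac{Q_{ii}^2}{(G_i)_{ii}}\ge\frac1{8\lambda}=3\Lambda.$$

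Since $\det G_{i+1}=(1+a_i^TG_i^{-1}a_i)\det G_i$, we obtain

$$\det(I+QQ^T/\lambda)\ge(1+3\Lambda)^{2D}.$$

On the other hand, $QQ^T$ has at most $D$ nonzero eigenvalues, and its trace is at most $4N^2$. The inequality of arithmetic and geometric means gives

$$\det(I+QQ^T/\lambda)\le\Big(1+\frac{4N^2}{D\lambda}\Big)^D=(1+8\Lambda^2)^D.$$

This is a contradiction, since $(1+3\Lambda)^2>1+8\Lambda^2$. $\square$

**Lemma 6** *At every iteration, $h_k\le768\,d^2D\,\delta_k$.*

*Proof* Write $h=h_k$, and choose $a\in L_k$ with $|q_k(a)|=1$.

We first find a segment of points that are eligible in step 4. Since $h\le\operatorname{diam}L$, the set $L_k$ contains a segment of length $h/4$ starting at $\xi_k$. One of its endpoints, $b$, satisfies $\|b-a\|\ge h/8$. By Markov's inequality, the slope of $q_k$ along $[a,b]\subset L_k$ is at most $16d^2/h$. Hence $|q_k|\ge\frac12$ on the subsegment $J$ of length $\beta h/2$ that starts at $a$. By step 4, every point of $J$ lies within $\delta_k$ of $S^k$.

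Next we count the datapoints in $\mathcal B=\mathbb B(a,\beta h)$. Suppose $j<k$ and $x_j'\in\mathcal B$. By Lemma 3(a) and (12),

$$h=\rho^k(\xi_k)\le\rho^j(\xi_k)\le h_j+\|\xi_k-\xi_j\|\le h_j+\frac h4+\beta h+\frac{h_j}4.$$

Since $\beta\le1/64$, this gives $h_j\ge h/2$. By Lemma 5, fewer than $2D$ indices $j$ qualify. Including $S^0$, the ball $\mathcal B$ contains fewer than $3D$ datapoints.

If $\delta_k>\beta h/2$, the lemma is immediate. Otherwise, $J$ is covered by the balls of radius $\delta_k$ centered at the datapoints in $\mathcal B$. Comparing lengths gives $\beta h/2\le6D\delta_k$, which is the claim. $\square$

**Theorem 2** *Let $L$ be any compact convex set with nonempty interior. Suppose Assumption 2 holds and $y_0\le f^*$. If Algorithm 2 stops in step 1, it returns a global minimizer. At every other iteration,*

$$f(\bar x_k)-f^*\le2K\Lambda h_k^\alpha\le96DK\,(768\,d^2D\,\delta_k)^\alpha. \tag{15}$$

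*Proof* The first statement follows from $y_0\le f^*$. For (15), combine Lemma 4, the inequality $\rho^k(x_k)\le h_k$ from (12), and Lemma 6. $\square$

**Corollary 1** *With the default interpolant and $y_0\le f^*$, the point $\bar x$ returned by Algorithm 2 satisfies*

$$f(\bar x)-f^*\le96D\,[f]_\alpha\,(768\,d^2D\,\delta)^\alpha\qquad\text{for every }0<\alpha\le d+1.$$

*In particular, for $d=1$ the error is at most an absolute constant times*

$$\min\Big\{n^2L_f\,\delta,\ \ n^3\sup_L\|\nabla^2f\|\,\delta^2\Big\}.$$

*Proof* By Lemma 3(c,d), Assumption 2 holds with any $K>[f]_\alpha$. The algorithm does not depend on $\alpha$ or $K$. $\square$

*Remark 3* Other continuous interpolants may be used. Applying Lemma 3(c) to $f-p^k$, which vanishes on $S^k$, shows that Assumption 2 holds whenever $[f-p^k]_\alpha\le K$ for all $k$. For $\alpha=2$, this is a two-sided version of the condition on $f-p^k$ in Assumption 1.

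Since $L$ enters only as a set, Theorem 2 also covers domains given by linear matrix inequalities, which [5, Footnote 1] leaves for future work.

When the target is exact, the search concentrates near the minimizer. The proof below counts points scale by scale, as in [3, 14].

**Theorem 3** *Suppose that $y_0=f^*$, that Assumption 2 holds with $\alpha=d+1$, and that $f(x)-f^*\ge\mu\|x-x^*\|^{d+1}$ on $L$ for some $\mu>0$. Put*

$$R_0=(2K\Lambda/\mu)^{1/(d+1)},\qquad N_0=2D\big(1+2(R_0+2)/\beta\big)^n.$$

*If Algorithm 2 reaches step 5 of iteration $k$, then the index $j\le k$ with the smallest $h_j$ satisfies*

$$f(\bar x_j)-f^*\le2K\Lambda(\operatorname{diam}L)^{d+1}\,2^{-(d+1)\lfloor k/N_0\rfloor}.$$

Since $L$ is bounded, quadratic growth implies the growth hypothesis. The minimizer may lie anywhere in $L$.

*Proof* Let $i\le k$. Then $x^*\notin S^i$, and $p^i(x^*)-y_0\le Ke^i(x^*)$. In both cases of step 2 it follows that $p^i(x_i)-y_0\le Ke^i(x_i)$. Hence

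$$f(x_i)-f^*\le2Ke^i(x_i)\le2K\Lambda h_i^{d+1},$$

and so $\|x_i-x^*\|\le R_0h_i$. By (12), $\|x_i'-x^*\|\le(R_0+2)h_i$.

For $h>0$, the ball $\mathbb B(x^*,(R_0+2)h)$ is covered by at most $(1+2(R_0+2)/\beta)^n$ balls of radius $\beta h$. By Lemma 5, at most $N_0$ indices have $h/2<h_i\le h$. All $h_i$ are at most $\operatorname{diam}L$. Therefore one of the $k+1$ indices satisfies $h_i\le2^{-\lfloor k/N_0\rfloor}\operatorname{diam}L$. Apply the first inequality of (15). $\square$

## 5 Optimality of the exponents

**Definition 6** A *method* is a deterministic rule which, given $L$, $y_0$ and $\delta$, evaluates $f$ at successive points of $L$ and returns a point of $L$. It is *$(\nu,\delta)$-separated* if, in each run, the evaluated and returned points are pairwise more than $\delta$ apart once at most $\nu$ of them have been discarded.

With deterministic interpolation and tie-breaking, Algorithm 1 is of this type with $\nu=2n+4$, and Algorithm 2 is with $\nu=D+1$. Both lower bounds use the following standard adversary argument.

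**Lemma 7** *Put $M=\nu+2$. Let $Z_1,\dots,Z_M$ be disjoint subsets of $L$ whose union has diameter at most $\delta$. Suppose that $f_i$ vanishes on $L\setminus Z_i$ and has minimum $-\varepsilon<0$ on $L$. With the exact target $y_0=-\varepsilon$, any $(\nu,\delta)$-separated method has error $\varepsilon$ on some $f_i$, and sees only the value zero in that run.*

*Proof* Run the method on $f\equiv0$ with $y_0=-\varepsilon$. At most $\nu+1$ of the evaluated and returned points lie in $\bigcup Z_i$, so some $Z_i$ contains none of them. The run on $f_i$ is identical. $\square$

### 5.1 One-sided curvature bounds

**Theorem 4** *Let $n\ge2$ and $\nu\ge0$, and let $\omega$ be a positive function with $\omega(\delta)/\delta\to0$ as $\delta\to0$. There are a domain (1), given by finitely many $C^\infty$ convex constraints with a strictly feasible point, and tolerances $\delta^{(j)}\to0$, with the following property.*

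*Every $(\nu,\delta^{(j)})$-separated method has error at least $j\,\omega(\delta^{(j)})$ on some concave $C^\infty$ objective with Lipschitz constant at most $\sqrt2$, even with $y_0=f^*$. All values seen in that run are zero.*

With $p^k\equiv0$, these instances satisfy Assumption 1 with constants independent of $j$. So $\delta_k$ in (8) cannot be replaced by any $o(\delta_k)$ function, even with a constant that depends arbitrarily on the domain.

*Proof* We give a smooth boundary a sequence of tiny clusters of vertices. Write $x=(t,y)\in\mathbb R^{n-1}\times\mathbb R$, let $\mathbf e$ be the first coordinate vector of $\mathbb R^{n-1}$, and put $M=\nu+2$.

*The domain.* The function

$$\Phi(\tau)=\sum_{i=1}^M\|\tau-i\mathbf e\|_1$$

is the maximum of finitely many affine functions $a_l$. Taking a supporting affine function of all the terms but the $i$th, we find an affine $\ell_i$ with

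$$\Phi(\tau)\ge\ell_i(\tau)+\|\tau-i\mathbf e\|,\qquad\Phi(i\mathbf e)=\ell_i(i\mathbf e). \tag{16}$$

Let $\chi$ be smooth, equal to $1$ on $\mathbb B(0,1)$ and supported in $\mathbb B(0,2)$. For $j\ge2$, put $t_j=2^{-j}\mathbf e$, and let $0<b_j\le2^{-j-3}/(M+1)$ be numbers to be chosen later. Define

$$\varphi_l(t)=\|t\|^2+c\sum_{j\ge2}2^{-j^2}\chi\big(2^{j+3}(t-t_j)\big)\,b_j\,a_l\Big(\frac{t-t_j}{b_j}\Big).$$

The terms of the sum have disjoint supports. The derivatives of order $i$ of the $j$th term are $O(2^{-j^2+ij})$, uniformly in $b_j$. Thus each $\varphi_l$ is $C^\infty$, and it vanishes at $0$ together with its gradient. For a small $c\in(0,1]$, independent of the $b_j$, we have $I\preceq\nabla^2\varphi_l\preceq3I$. Put

$$L=\{(t,y)\mid\varphi_l(t)\le y\ \ \forall l,\quad\|t\|^2+y^2\le1\}.$$

The point $(0,\frac12)$ is strictly feasible. On $\mathbb B(0,\frac13)$, the convex function $\varphi=\max_l\varphi_l$ is $1$-Lipschitz and takes values in $[0,\frac16]$.

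*The caps.* Fix $j$, and write $\theta=c2^{-j^2}$, $b=b_j$ and $u_i=t_j+ib\,\mathbf e$ for $1\le i\le M$. On $\mathbb B(u_i,b)\subset\mathbb B(0,\frac13)$ we have

$$\varphi(t)=\|t\|^2+\theta b\,\Phi\big((t-t_j)/b\big).$$

By (16), there is an affine function $\lambda_i$ with $\lambda_i(u_i)=\varphi(u_i)$ and

$$\varphi(t)\ge\lambda_i(t)+\theta\|t-u_i\|$$

on this ball. By convexity the inequality holds for all $t$. Also $\|\nabla\lambda_i\|\le1$, since $\nabla\lambda_i$ is a subgradient of $\varphi$ at $u_i$.

The affine function $H_i(t,y)=y-\lambda_i(t)$ is therefore at least $\theta\|t-u_i\|$ on $L$, and it vanishes at $(u_i,\varphi(u_i))\in L$. Put

$$a=\theta b/2,\qquad Z_i=\{x\in L\mid H_i(x)<a\}.$$

Points of $Z_i$ satisfy $\|t-u_i\|<b/2$ and $0\le y-\varphi(t)<a$. So the $Z_i$ are disjoint. On their union, $t$ varies by at most $Mb$ and $y$ by at most $Mb+a$. The union thus has diameter at most $\delta^{(j)}:=3Mb_j$.

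*The objectives.* Choose a smooth convex $\psi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\psi'\le1$ and $\psi(a)\ge a/2$. Then $f_i=-\psi(a-H_i)$ is smooth, concave and $\sqrt2$-Lipschitz. It vanishes on $L\setminus Z_i$, and its minimum on $L$ is $-\psi(a)$. By Lemma 7, the method has error

$$\psi(a)\ge c\,2^{-j^2}b_j/4$$

on some $f_i$. Since $\omega(\delta)=o(\delta)$, we can choose $b_j$ so small that this is at least $j\,\omega(3Mb_j)$. $\square$

### 5.2 Two-sided smoothness

**Theorem 5** *For all $n$, $\nu$ and $\alpha>0$ there is $c(n,\nu,\alpha)>0$ with the following property. Let $L\subset\mathbb R^n$ be any convex body, and let $K>0$ and $0<\delta\le\operatorname{diam}L$. Every $(\nu,\delta)$-separated method has error at least $c(n,\nu,\alpha)K\delta^\alpha$ on some $f\in C^\infty$ with $[f]_\alpha\le K$, even with $y_0=f^*$.*

*Proof* Fix a smooth function $\zeta$ supported in the open unit ball, with $0\le\zeta\le1=\zeta(0)$. Its seminorm $C_\zeta=[\zeta]_\alpha$, taken over all of $\mathbb R^n$, is finite by Taylor's formula.

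Divide a segment of length $\delta$ in $L$ into $M=\nu+2$ equal parts, with midpoints $z_i$, and put $r=\delta/(2M)$. The open balls of radius $r$ about the $z_i$ are disjoint, and their union has diameter $\delta$. The functions

$$f_i(x)=-\frac{Kr^\alpha}{C_\zeta}\,\zeta\Big(\frac{x-z_i}r\Big)$$

satisfy $[f_i]_\alpha\le K$ and have minimum $-Kr^\alpha/C_\zeta$. Apply Lemma 7, with $Z_i$ the intersection of $L$ and the $i$th ball. $\square$

Thus, on every convex body, Corollary 1 is optimal among $(D+1,\delta)$-separated methods up to a factor that depends only on $n$, $d$ and $\alpha$.

## 6 Conclusions

Under the assumptions of [5], the termination error of the Delaunay-based algorithm with exact search is $O(\delta)$, and in dimension at least two this order cannot be improved. The obstruction is a cluster of vertices too close together to be sampled separately. Two-sided smoothness permits extrapolation to such vertices. Algorithm 2 uses this to attain the optimal order $\delta^\alpha$, with a constant that is independent of the aspect ratio, curvature and corners of the domain.

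Three matters remain open.

- We have not shown that the exponent $2/3$ is sharp for the relaxed search with $y_0=f^*$.
- The numerical constants in (15) are large, and the powers of $D$ are not known to be optimal.
- Steps 1–4 of Algorithm 2 contain nonconvex subproblems. Their cost is not analyzed here, and the algorithm has not been tested numerically.
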